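# Key Rate Versus Convergence Rate in Privacy-Preserving Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some average consensus algorithms resist eavesdropping by means of parameters that all agents know and the eavesdropper does not. We ask how fast such secrets must be supplied to sustain a given convergence rate. Consider $N$ agents with initial values in $[0,1]$ on a known strongly connected digraph. They receive $r$ common secret bits per iteration. A computationally unbounded eavesdropper hears every message and is allowed to learn the average, but nothing else. We determine the optimal linear rate over all interactive, nonlinear and randomized algorithms with unrestricted messages. If privacy is perfect and the error bound holds in the worst case, the optimum is $2^{-r/N}$. It is attained by encrypting everything, so permission to reveal the average saves no key. This differs from secure summation over finite fields, where $N-1$ key symbols suffice. If we allow an arbitrarily small statistical leakage, or an error constant that is random with all moments finite, the infimum of the rates becomes $2^{-r/(N-1)}$. Any faster algorithm lets the eavesdropper perfectly distinguish almost every pair of inputs with the same average.

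**Keywords:** average consensus, privacy preservation, secret key rate, convergence rate, eavesdropping attacks

## 1. Introduction

Average consensus is a basic operation in multi-agent systems. Each agent holds a number, and all agents must approach the mean by exchanging messages with their neighbors. When the numbers are generation costs, measurements or opinions, the messages should not expose them.

An eavesdropper who hears every link is a particularly difficult attacker, because it also hears any mask that the agents exchange. Cheng, Xie, Yang, Lü and Li [1] therefore equip push-sum with gains $\sigma(k)$ that are known only to the agents. Their algorithm converges linearly, and their privacy proof needs only $\sigma(0)$ to remain secret. However, an ideal real number carries infinitely many bits, whereas physical key sources produce bits at a finite rate [2]. This raises the question studied here: *if the common secret arrives at $r$ bits per iteration, how fast can private consensus converge?*

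### 1.1. Related Works

Privacy in consensus has been obtained from independent noise [3], correlated noise [4], homomorphic encryption [5] and random mixing weights [6]. Hidden common parameters are used in [1] and by Xiong and Li [7]. Gupta, Katz and Chopra [8] protect against curious agents with modular masks on the links, a device that we reuse. These works do not relate the number of secret bits to the convergence rate. Such a relation is known for the number of *transmitted* bits [9].

Counting secret bits in interactive computation goes back to Orlitsky and El Gamal [10]. The closest sharp results concern sums over finite fields. Zhao and Sun [11] showed that $N-1$ key symbols per input symbol are necessary and sufficient for one-round secure summation. The same count holds in decentralized networks [12], and it decreases linearly with the permitted leakage [13]. Sun [14] treats interactive summation protocols. For real inputs, uniform masks on a circle give perfect privacy [15], but they require infinitely many secret bits. Progressive-resolution aggregation [16] releases a quantized sum in layers and studies the resulting communication cost.

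Feigenbaum et al. [17] observed that an approximation can reveal information that the exact value does not. That effect is responsible for our main lower bound. The finite-field results suggest a price of $N-1$ key bits per bit of accuracy, but with a worst-case error guarantee and perfect privacy the price turns out to be $N$.

### 1.2. Main Contributions

For inputs in $[0,1]$ and the model of Section 2, we prove the following.

i) We determine the infimum of the achievable convergence rates at key rate $r$ (Theorem 6).

| | Perfect privacy | Leakage at most $\delta\in(0,1)$ |
|---|---|---|
| Worst-case convergence | $2^{-r/N}$ | $2^{-r/(N-1)}$ |
| Convergence in moments | $2^{-r/(N-1)}$ | $2^{-r/(N-1)}$ |

ii) We prove that worst-case error $\varepsilon$ requires $N\log\frac{N-1}{2N\varepsilon}$ key bits, and that the constant is sharp (Theorem 4). The only privacy assumption is that the eavesdropper cannot rule out an input with the correct average. For $b$-bit inputs and error $2^{-a}$, the optimal key length is $\min\{Na,(N-1)b\}$ to within $5N$ bits.

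iii) We examine other ways to distribute the key (Corollary 1). With a separate key of rate $r$ on each edge of a spanning tree, the two rates become $2^{-r/2}$ and $2^{-r}$. If $N\ge3$ and the eavesdropper colludes with an agent, no finite key reconciles perfect privacy with a nontrivial worst-case error.

*Notations:* Logarithms are binary. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb Z_M=\mathbb Z/M\mathbb Z$. For a scalar $\vartheta$, $\|\vartheta\|$ is its distance to the nearest integer. The sum of the coordinates of $\mathbf x$ is $\Sigma\mathbf x$, and $\bar x=\Sigma\mathbf x/N$. For a set $S$ of vectors, $\Sigma S=\{\Sigma\mathbf x:\mathbf x\in S\}$. Total variation distance is denoted by $\mathrm{TV}$ and lies in $[0,1]$.

## 2. Preliminaries

### 2.1. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,N\}$ with incidence matrix $\mathbf R$. Fix a spanning tree $\mathcal T$ of the underlying undirected graph, orient it arbitrarily, and let $\mathbf R_{\mathcal T}$ be its incidence matrix.

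**Assumption 1.** The digraph is strongly connected and known to the agents, $N\ge2$, and the vector $\mathbf x$ of initial values lies in $[0,1]^N$.

An agent can therefore *flood* a message, meaning that it is relayed to all agents within $N-1$ iterations. We also use a standard fact about masks; see [8].

**Fact 1.** If the edges of a weakly connected digraph carry independent uniform labels $f_e$ in $\mathbb Z_M$ or $\mathbb T$, then $\mathbf R\mathbf f$ is uniform on the vectors with zero sum.

Indeed, $\mathbf R$ is a homomorphism onto that subgroup.

### 2.2. Push-Sum with Secret Gains

For $k\le K$, the method of [1] performs the update
$$\mathbf x(k+1)=\mathbf x(k)+\sigma(k)\boldsymbol\Xi(k),$$
where $\Xi_i(k)$ is the total received by agent $i$ minus the total it sends. Ordinary push-sum follows.

The eavesdropper can compute $\mathbf x(K+1)$ and every $\boldsymbol\Xi(k)$ [1, Section 6.4]. It can therefore confine $\mathbf x(0)$ to an affine space of dimension at most $K+1$. If the gains are generated from $B$ bits, at most $2^B$ candidates remain. To find out whether a better update rule could avoid this limitation, we allow all update rules.

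### 2.3. Privacy Concern

**Assumption 2.** The key is a sequence $\sigma_1,\sigma_2,\dots$ of independent fair bits hidden from the eavesdropper. At iteration $k$, all agents know its first $B(k)<\infty$ bits. *Key rate* $r>0$ means $B(k)=\lfloor rk\rfloor$.

Each agent $i$ also has unlimited private randomness $\omega_i$. The $\omega_i$ and the key are mutually independent and do not depend on $\mathbf x$. In each iteration, agent $i$ sends real vectors to its out-neighbors and forms an estimate $z_i(k)$. These may be arbitrary Borel functions of $x_i$, $\omega_i$, the available key and the messages already received.

The *eavesdropper* knows the algorithm and sees the transcript $\mathcal I(k)$ of all messages through iteration $k$. We write $P^k_{\mathbf x}$ for the law of $\mathcal I(k)$, and $P_{\mathbf x}$ for the law of the infinite transcript.

An *honest-but-curious coalition* $\mathcal H$ sees the key, the inputs and private randomness of its members, and all messages on links that touch $\mathcal H$.

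### 2.4. Performance Metric

**Output metric.** Put $e(k)=\max_i|z_i(k)-\bar x|$ and $c_\rho=\sup_k\rho^{-k}e(k)$ for $\rho\in(0,1)$.

**Definition 1.** An algorithm converges at rate $\rho$ *in the worst case* if there is a constant $c$ such that $c_\rho\le c$ almost surely for every $\mathbf x$. It converges at rate $\rho$ *in moments* if $\sup_{\mathbf x}\mathbb E\,c_\rho^m<\infty$ for every $m\ge1$.

The second notion implies both almost sure and mean-square convergence at rate $\rho$.

**Privacy metric.** We compare inputs that have the same average.

**Definition 2.** An algorithm is called as follows if the stated condition holds whenever $\Sigma\mathbf x=\Sigma\mathbf x'$:

- *perfectly private*, if $P_{\mathbf x}=P_{\mathbf x'}$;
- *$\delta$-private*, if $\mathrm{TV}(P_{\mathbf x},P_{\mathbf x'})\le\delta$;
- *deniable*, if $P^k_{\mathbf x}$ and $P^k_{\mathbf x'}$ have the same null sets for every finite $k$.

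**Remark 1.** Like the privacy notion of [1], deniability concerns which inputs remain possible and ignores their likelihoods. It follows from perfect privacy. It also follows from pure differential privacy among inputs of equal average, with any finite parameter.

## 3. Privacy-Preserving Algorithms

Both algorithms estimate $\theta=\bar x/2$ as a point of $\mathbb T$. For $\vartheta\in\mathbb T$, let $\mathrm{Out}(\vartheta)$ be twice a point of $[0,1/2]$ nearest to $\vartheta$ on the circle. The triangle inequality gives
$$|\mathrm{Out}(\vartheta)-\bar x|\le4\|\vartheta-\theta\|.\tag{1}$$
Estimates start at $0$ and stay unchanged between updates.

The first algorithm spends $N$ key bits per binary digit.

> **Algorithm 1: Encrypted digits**
>
> 1. On each edge $e$, the sender transmits a privately drawn uniform $f_e\in\mathbb T$. Agent $i$ sets $\psi_i=x_i/(2N)+[\mathbf R\mathbf f]_i \bmod 1$.
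> 2. For $a=1,2,\dots$, once $Na$ key bits are available, agent $i$ floods the $a$-th binary digit of $\psi_i$ plus $\sigma_{N(a-1)+i}$ modulo $2$.
> 3. Once the first $a$ digits of every $\psi_i$ have arrived, each agent adds these truncations modulo $1$ and applies $\mathrm{Out}$.

To spend only $N-1$ key bits per digit, the agents disclose a rounded sum. The rounding must be chosen with care, because a sum of ordinary truncations depends on the individual inputs. We use a band-limited rounding kernel, following the principle behind Widrow's quantization theorem [18].

Let $\nu=\lceil\log 2N\rceil$. In the next protocol, $h$ and $\ell$ are nonnegative integers and $p$ is a power of two.

> **Protocol 1: $\mathrm{Probe}(h,\ell,p)$**
>
> Set $q=2^{\ell+\nu}$, $M=2pq$ and $F(\vartheta)=\left(\dfrac{\sin\pi q\vartheta}{q\sin\pi\vartheta}\right)^{2p}$, with $F=1$ at integers.
>
> 1. Agent $i$ sets $\phi_i=2^hx_i/(2N)$. It privately draws $u_i\in\mathbb Z_M$ with probability proportional to $F(u_i/M-\phi_i)$.
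> 2. On each edge $e$, the sender transmits a privately drawn uniform $f_e\in\mathbb Z_M$. The next $(N-1)\log M$ unused key bits define $\boldsymbol\xi\in\mathbb Z_M^{N-1}$.
> 3. Agent $i$ floods $v_i=u_i+[\mathbf R\mathbf f]_i+[\mathbf R_{\mathcal T}\boldsymbol\xi]_i\in\mathbb Z_M$.
> 4. The result is $\Sigma\mathbf v/M\in\mathbb T$.

Call a draw *far* if $\|u_i/M-\phi_i\|>2/q$. The masks cancel in the sum. Hence, if no draw is far, the result $\alpha$ satisfies
$$\|\alpha-2^h\theta\|\le2N/q\le2^{-\ell}.\tag{2}$$

Probes at increasing frequencies can be combined as in Kitaev's phase estimation [19]. A far draw in an early stage would corrupt all later estimates, so every stage also measures the leading digits again.

> **Algorithm 2: Successive probes** (parameter $\kappa\in\mathbb N$)
>
> For each stage $J=1,2,\dots$, as soon as the required key is available:
>
> 1. Compute $\alpha_J=\mathrm{Probe}(J^3,\,3J^2+3J+3,\,2^{J+\kappa})$.
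> 2. Compute $\vartheta=\mathrm{Probe}(0,\,J+2,\,2^{J+\kappa})$.
> 3. For $j=\lfloor J^{1/3}\rfloor,\dots,J$, replace $\vartheta$ by a nearest solution $\vartheta'\in\mathbb T$ of $2^{j^3}\vartheta'=\alpha_j$.
> 4. Output $\mathrm{Out}(\vartheta)$.
>
> In the *clipped version*, an agent replaces each far draw by a value $u_i$ that minimizes $\|u_i/M-\phi_i\|$.

## 4. Convergence Analysis

**Lemma 1.** In Protocol 1:

i) for every $\mathcal C\subseteq\mathcal V$, the law of $\sum_{i\in\mathcal C}u_i\in\mathbb Z_M$ depends on $\mathbf x$ only through $\sum_{i\in\mathcal C}x_i$;

ii) each draw is far with probability at most $M4^{-p}$.

*Proof.* The function $F$ is a power of a normalized Fejér kernel. It is a trigonometric polynomial of degree $p(q-1)<M/2$. Let $F_m$ denote its Fourier coefficients. For every integer $|m|\le M/2$,
$$\sum_{u\in\mathbb Z_M}F(u/M-\phi)\,e^{-2\pi\mathrm i mu/M}=MF_m\,e^{-2\pi\mathrm i m\phi}.$$
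The case $m=0$ shows that the normalizing constant is $MF_0$. Therefore
$$\mathbb E\,e^{-2\pi\mathrm i mu_i/M}=(F_m/F_0)\,e^{-2\pi\mathrm i m\phi_i}.$$
Multiplying over $i\in\mathcal C$ proves i).

If $\|\vartheta\|\le1/(2q)$, then $F(\vartheta)\ge(2/\pi)^{2p}$, and some $u/M-\phi_i$ lies in this range. If $\|\vartheta\|>2/q$, then $F(\vartheta)\le(2q\|\vartheta\|)^{-2p}\le4^{-2p}$. A far draw thus has probability at most $M(\pi/8)^{2p}\le M4^{-p}$. ∎

**Theorem 1.** Under Assumptions 1–2 with key rate $r$:

i) Algorithm 1 converges in the worst case at rate $2^{-r/N}$.

ii) For every $\rho\in(2^{-r/(N-1)},1)$, Algorithm 2 converges at rate $\rho$ in moments, and its clipped version converges at rate $\rho$ in the worst case.

iii) The probability that Algorithm 2 ever makes a far draw is at most a number $\eta_\kappa$ that does not depend on $\mathbf x$ and tends to $0$ as $\kappa\to\infty$.

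*Proof.* See Appendix A. ∎

## 5. Privacy Analysis

### 5.1. Performance Against Honest-but-curious Attacks

**Theorem 2.** Suppose that $\mathbf x$ and $\mathbf x'$ agree on $\mathcal H$ and have the same sum on each weakly connected component of $\mathcal G-\mathcal H$. In Algorithms 1 and 2, the view of $\mathcal H$ has the same law under both inputs. In the clipped version, the two laws are within $2\eta_\kappa$ in total variation.

*Proof.* Condition on the key, the private randomness of $\mathcal H$, and the labels of the edges that touch $\mathcal H$. Their joint law does not depend on the input. Apply Fact 1 to the internal edges of each component $\mathcal C$.

In Algorithm 1, the vector $(\psi_i)_{i\in\mathcal C}$ is uniform subject to its sum, and that sum depends on the input only through $\sum_{\mathcal C}x_i$. In a probe, $(v_i)_{i\in\mathcal C}$ is uniform subject to its sum. By Lemma 1, the law of that sum depends only on $\sum_{\mathcal C}x_i$. Different components and different probes are conditionally independent, and these vectors determine the rest of the view.

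Finally, the clipped and unclipped versions can be coupled so that they coincide unless a draw is far. Clipping therefore changes each law by at most $\eta_\kappa$. ∎

### 5.2. Performance Against Eavesdropping Attacks

**Theorem 3.** Algorithms 1 and 2 are perfectly private, and the clipped version is $2\eta_\kappa$-private. In Algorithm 1, the law of the transcript does not depend on $\mathbf x$ at all.

*Proof.* The transcript of Algorithm 1 consists of $\mathbf f$ and of digits encrypted with fresh key bits.

For a probe, apply Fact 1 to $\mathcal T$. Given $\mathbf f$ and $\mathbf u$, the vector $\mathbf v$ is uniform among the vectors with sum $\Sigma\mathbf u$. By Lemma 1, the law of $(\mathbf f,\mathbf v)$ depends only on $\Sigma\mathbf x$. The probes are independent and follow a fixed schedule, so Algorithm 2 is perfectly private. The coupling in the preceding proof covers the clipped version. ∎

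**Remark 2.** Algorithm 2 can use push-sum in place of flooding. Suppose that push-sum converges in the worst case at rate $\rho_0$. Run it on the integers $v_i\in\{0,\dots,M-1\}$. After $\log M/\log(1/\rho_0)+O(1)$ iterations, rounding recovers their sum exactly. Running the probes consecutively then gives every rate above $\max\{\rho_0,2^{-r/(N-1)}\}$. Privacy is unaffected, since the new messages are functions of $\mathbf v$ and of input-independent weights.

## 6. Optimality Analysis

We now consider an arbitrary algorithm. Fix $k$, put $L=2^{B(k)}$, and let $w$ range over the $L$ values of the available key. Order the messages by iteration, breaking ties in a fixed way.

We use the rectangle property of communication protocols [20]. Given $w$ and the earlier messages, a message from agent $i$ is a function of $(x_i,\omega_i)$. Conditioning on it therefore changes only the law of that pair. Induction over the messages gives two properties.

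- **(P1)** If the coordinates of $\mathbf x$ are independent, then the pairs $(x_i,\omega_i)$ are independent given $(\mathcal I(k),w)$.
- **(P2)** For fixed $\mathbf x$, the law of a message from agent $i$, given $w$ and the earlier messages, depends on $\mathbf x$ only through $x_i$. The same holds for the law of $z_i(k)$ given $(\mathcal I(k),w)$.

### 6.1. Worst-Case Accuracy

Let $\Gamma=\{0,\dots,n\}^N$, and identify $\mathbf y\in\Gamma$ with the input $\mathbf y/n$. A *slice* is a set $\Gamma_s=\{\mathbf y\in\Gamma:\Sigma\mathbf y=s\}$. A *box* is a product of $N$ arbitrary subsets of $\{0,\dots,n\}$. If those subsets are nonempty and have diameters $d_1,\dots,d_N$, the *width* of the box is $(d_1+\dots+d_N)/N$.

**Lemma 2.** Suppose that, on the inputs in $\Gamma$, the algorithm is deniable and $e(k)\le\varepsilon$ almost surely. Put $D=2N\varepsilon/(N-1)$. Then every $\mathbf y^0\in\Gamma$ belongs to a set $S\subseteq\Gamma$ that is both a union of slices and a union of at most $L$ boxes of width at most $Dn$.

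*Proof.* Fix $w$. Average each message kernel in (P2) over the $n+1$ possible inputs of its sender. Composing the averaged kernels gives a measure $\mu_w$ on transcripts. Let $\mu=\sum_w\mu_w$.

Each kernel has a density with respect to its average. Hence the law of $\mathcal I(k)$ given $(\mathbf y,w)$ has a $\mu$-density of the form
$$\prod_{i=1}^N A_i^w(t,y_i).$$
Here $A_i^w$ collects the factors from the messages of agent $i$, and $d\mu_w/d\mu$ is absorbed into $A_1^w$. The inputs at which this product is positive form a box $Q_w(t)$. Consequently,
$$S(t):=\Big\{\mathbf y:\frac{dP^k_{\mathbf y/n}}{d\mu}(t)>0\Big\}=\bigcup_wQ_w(t).$$

There are finitely many inputs and keys, so for $\mu$-almost every $t$ both of the following hold.

- By deniability, $S(t)$ is a union of slices.
- By accuracy, for all $i$, $w$ and $\mathbf y\in Q_w(t)$, the conditional law of $z_i(k)$ is concentrated within $\varepsilon$ of $\Sigma\mathbf y/(Nn)$.

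Choose such a $t$ with $\mathbf y^0\in S(t)$. By (P2), two points of $Q_w(t)$ with the same $i$-th coordinate give the same law of $z_i(k)$. Their sums therefore differ by at most $2N\varepsilon n$. Choosing all other coordinates minimal in one point and maximal in the other gives $\sum_{j\ne i}d_j\le2N\varepsilon n$. Summing over $i$ shows that the width is at most $Dn$. ∎

The next lemma is the main step. A gap in the set of possible sums forces the boxes to cover an adjacent slice inefficiently. If there is no gap, the boxes must be spread throughout the cube.

**Lemma 3.** Let $S\subseteq\Gamma$ be a union of slices and also a union of at most $L$ boxes of width at most $d$. Let $\mathcal J\subseteq[0,Nn]$ be an interval of integers that meets $\Sigma S$, and let $g\ge1$ be an integer. Then at least one of the following holds.

(a) Some $s\in\mathcal J$ satisfies $|\Gamma_s|\le L(d/g+1)^N$.

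(b) Every $s\in\mathcal J$ is at distance less than $g$ from $\Sigma S$, and $\sum_{s\in\mathcal J}|\Gamma_s|\le L(d+2g)^N$.

*Proof.* **Case I:** For some $s\in\mathcal J\cap\Sigma S$, the set $\Sigma S$ misses one of the open intervals $(s,s+g)$ and $(s-g,s)$. The two possibilities are symmetric, so assume the first.

Let $\mathbf y\ne\mathbf y'$ be points of $\Gamma_s$ in the same box. Their sums are equal, so $y_i'>y_i$ for some $i$. Replacing $y_i$ by $y_i'$ in $\mathbf y$ gives another point of that box, with sum $s+y_i'-y_i$. Hence $y_i'-y_i\ge g$.

Cover the $j$-th side of the box by at most $d_j/g+1$ runs of $g$ consecutive integers. Each resulting cell contains at most one point of $\Gamma_s$ from the box. The box thus contains at most
$$\prod_j(d_j/g+1)\le(d/g+1)^N$$
points of $\Gamma_s$, by the inequality of arithmetic and geometric means. Since $\Gamma_s\subseteq S$, this proves (a).

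**Case II:** Otherwise, take $s'\in\mathcal J$ and let $s$ be a nearest element of $\mathcal J\cap\Sigma S$. If $|s-s'|\ge g$, then $\Sigma S$ has an element strictly between $s$ and $s'$, contradicting the choice of $s$. So $|s-s'|<g$.

It follows that any point with sum in $\mathcal J$ can be moved into $S$ by fewer than $g$ unit changes of its coordinates. At most $\prod_j(d_j+2g)\le(d+2g)^N$ points can be moved in this way into a given box. This proves (b). ∎

**Theorem 4.** Under Assumptions 1–2, suppose that an algorithm is deniable and that $e(k)\le\varepsilon$ almost surely for every admissible input, where $\varepsilon>0$.

i) If all inputs in $[0,1]^N$ are admissible, then
$$B(k)\ge N\log\frac{N-1}{2N\varepsilon}.\tag{3}$$
For each integer $a\ge1$ and $\varepsilon=\frac{N-1}{2N}2^{-a}$, a perfectly private algorithm achieves error $\varepsilon$ with exactly this many key bits.

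ii) Let $a,b\ge1$ be integers, $\varepsilon=2^{-a}$ and $n=2^b-1$. If the admissible inputs are those in $\Gamma$, then
$$B(k)\ge\min\{Na,(N-1)b\}-5N.$$
A key of $\min\{Na,(N-1)b\}$ bits suffices, with perfect privacy.

*Proof.* In both parts we apply Lemma 2 with $\Sigma\mathbf y^0\in\mathcal J$, and then Lemma 3 with $d=Dn$. The sequence $|\Gamma_s|$ is symmetric and unimodal, being a convolution of constant sequences.

i) Fix $\gamma\in(0,1/2)$. Let $\mathcal J$ be the set of integers in $[\gamma n,(N-\gamma)n]$, and let $g=\lceil\gamma n\rceil$. Varying only two coordinates shows that $|\Gamma_g|\ge\gamma n$, so every slice indexed by $\mathcal J$ has at least $\gamma n$ points.

The bound in (a) is at most $L(D/\gamma+1)^N$, which does not depend on $n$. Thus (b) holds for all large $n$. At most $2(\gamma n+1)^N$ points have their sum outside $\mathcal J$, so
$$(n+1)^N-2(\gamma n+1)^N\le L\,(Dn+2\lceil\gamma n\rceil)^N.$$
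Divide by $n^N$, let $n\to\infty$, and then let $\gamma\to0$. We obtain $LD^N\ge1$, which is (3).

For equality, divide $[0,1]$ into $2^a$ equal intervals. Each agent floods the index of its interval under a one-time pad. Each agent then averages its own exact value with the midpoints of the other $N-1$ intervals. This uses $Na$ bits and has error at most $\frac{N-1}{2N}2^{-a}$.

ii) Let $\mathcal J=\{s:|\Gamma_s|\ge(n+1)^{N-1}/(2N)\}$, which is an interval by unimodality. There are at most $N(n+1)$ slices, so those indexed by $\mathcal J$ contain at least half of $\Gamma$. Take $g=\lceil Dn\rceil$.

Alternative (a) gives
$$L\ge\frac{(n+1)^{N-1}}{2N\,2^N}\ge4^{-N}2^{(N-1)b}.$$
For alternative (b), note that $D\le4\varepsilon$, so $d+2g\le3Dn+2\le20(n+1)\max\{2^{-a},2^{-b}\}$. Therefore
$$L\ge\tfrac12\,20^{-N}2^{N\min\{a,b\}}\ge32^{-N}2^{N\min\{a,b\}}.$$
Either inequality implies the lower bound.

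The construction in i) shows that $Na$ bits suffice. Alternatively, agents $1,\dots,N-1$ flood their exact values under one-time pads, and agent $N$ floods the exact sum without encryption. This uses $(N-1)b$ bits. ∎

**Remark 3.** By part ii), one of two simple methods is always optimal to within five bits per agent: encrypt all $N$ rounded values, or compute the sum to full input precision.

### 6.2. Accuracy in Probability

Let $\mathbf X$ be uniform on $[0,1]^N$, and let $\mathbf Y$ be a conditionally independent copy of $\mathbf X$ given its sum.

**Theorem 5.** Under Assumptions 1–2, let $\beta=\Pr\{e(k)>\varepsilon\}$ when the input is $\mathbf X$. Then
$$\mathbb E\,\mathrm{TV}(P^k_{\mathbf X},P^k_{\mathbf Y})\ge1-2N\beta-N2^{B(k)}(4N\varepsilon)^{N-1}.\tag{4}$$
In particular, $\mathrm{TV}(P_{\mathbf X},P_{\mathbf Y})=1$ almost surely in each of the following cases:

i) the key rate is $r$, and $\Pr\{e(k)>\rho^k\}\to0$ for some $\rho<2^{-r/(N-1)}$;

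ii) $B(k)$ is bounded, and $e(k)\to0$ in probability.

*Proof.* Given a transcript, the eavesdropper forms a list of $L$ points. For each $w$, it draws $\mathbf X^w$ from a fixed version of the conditional law of $\mathbf X$ given that transcript and key $w$.

Let $W$ be the true key, and fix $i\ne j$. By (P1), replacing $X_j$ by $X_j^W$ does not change the joint law of $(\mathbf X,z_i(k))$. With probability at least $1-2\beta$, the estimate $z_i(k)$ is therefore within $\varepsilon$ of both the original and the modified average. In that event, $|X_j-X_j^W|\le2N\varepsilon$.

Let $E_{\mathbf y}$ be the event that some listed point is within $2N\varepsilon$ of $\mathbf y$ in the maximum norm. Since $\mathbf Y$ is also uniform, a union bound over $j$ shows that $\Pr(E_{\mathbf Y})\ge1-2N\beta$ when the algorithm is run on $\mathbf Y$.

Now run the algorithm on $\mathbf X$. Given the common sum $s$, the list is independent of $\mathbf Y$. Let $\tau$ be the density of the sum. The vector $(Y_1,\dots,Y_{N-1},\Sigma\mathbf Y)$ has density at most $1$, so the conditional density of $(Y_1,\dots,Y_{N-1})$ is at most $1/\tau(s)$. In this run,
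$$\Pr(E_{\mathbf Y})\le\int_0^N\frac{L(4N\varepsilon)^{N-1}}{\tau(s)}\,\tau(s)\,ds=NL(4N\varepsilon)^{N-1}.$$
The difference between the two probabilities is at most the expected total variation distance, which proves (4).

For i), take $\varepsilon=\rho^k$ and let $k\to\infty$. For ii), let $k\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 4.** Case ii) covers the method of [1] whenever its gains are generated from finitely many bits, and it shows that changing the update rule cannot help. This does not contradict [1, Theorem 3], which uses ideal real gains and a different privacy metric.

### 6.3. Optimal Rates

**Theorem 6.** Under Assumptions 1–2 with key rate $r$, and for any $\delta\in(0,1)$, the infimum of the achievable rates is:

i) $2^{-r/N}$ for worst-case convergence, under either perfect privacy or deniability;

ii) $2^{-r/(N-1)}$ for worst-case convergence under $\delta$-privacy;

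iii) $2^{-r/(N-1)}$ for convergence in moments, under either perfect privacy or $\delta$-privacy.

*Proof.* Achievability follows from Theorems 1 and 3, with $\kappa$ chosen so that $2\eta_\kappa\le\delta$.

For the converse in i), apply (3) with $\varepsilon=c\rho^k$, divide by $k$, and let $k\to\infty$. For ii) and iii), convergence at rate $\rho$ implies $\Pr\{e(k)>\tilde\rho^{\,k}\}\to0$ for every $\tilde\rho>\rho$. If $\rho<2^{-r/(N-1)}$, Theorem 5 then contradicts $\delta$-privacy. ∎

**Discussion:** A key common to all agents is a strong resource, and it gives no protection once an agent passes it to the eavesdropper. The same arguments apply to other distributions of the key.

**Corollary 1.** Under Assumption 1, the following statements hold.

i) Replace the common key by independent keys of rate $r$, one for each edge of $\mathcal T$, each known only to the endpoints of that edge. Then Theorem 6 holds with $2^{-r/2}$ in place of $2^{-r/N}$, and $2^{-r}$ in place of $2^{-r/(N-1)}$.

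ii) Let $N\ge3$, and give each agent an arbitrary function of a finite key. Suppose that the laws of $(\mathcal I(k),z_N(k))$ have the same null sets for any two inputs with equal sums and $x_N=0$. If $e(k)\le\varepsilon$ almost surely for every input, then $\varepsilon\ge(N-1)/(2N)$. This error is achievable without communication.

iii) Suppose that in each probe of Algorithm 2, agent $i$ receives only $[\mathbf R_{\mathcal T}\boldsymbol\xi]_i$ from the key source. Then the law of the joint view of the eavesdropper and any coalition $\mathcal H$ depends only on $(x_i)_{i\in\mathcal H}$ and $\Sigma\mathbf x$.

*Proof.* i) Delete an edge $\{i,j\}$ from $\mathcal T$, and set all inputs except $x_i$ and $x_j$ to zero. Let two agents simulate the two sides, transmitting every simulated message and multiplying the estimates by $N/2$. The keys of the other edges become private randomness. This is a two-agent algorithm with key rate $r$, so Theorem 6 gives the lower bounds.

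In Algorithm 2, the symbol $\xi_e$ is needed only at the endpoints of $e$. Each edge uses a fraction $1/(N-1)$ of the key, which gives every rate above $2^{-r}$.

For perfect privacy with worst-case convergence, let stage $J$ process the next $J$ binary digits of each $x_i$ as an integer. For every tree edge, each endpoint floods the sum of these integers over its own side, encrypted with $J+\nu$ fresh bits of that edge's key. These sums are computed from the leaves inward and then outward, in $O(N^2)$ iterations. Every agent learns the total, and the law of the transcript does not depend on $\mathbf x$. Processing $a$ digits uses $2a+O(\sqrt a)$ bits per edge, which gives every rate above $2^{-r/2}$.

ii) Giving every agent the whole key only enlarges the class of algorithms. Treat $z_N(k)$ as a final message and fix $x_N=0$. The proof of Lemma 2 gives a set $S\subseteq\{0,\dots,n\}^{N-1}$, containing any prescribed point, that is a union of slices and of at most $L$ boxes. Since the transcript now includes $z_N(k)$, accuracy lets us choose it so that $\Sigma S$ has diameter at most $2N\varepsilon n$.

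Apply Lemma 3 in dimension $N-1\ge2$, with $d=n$, $g=\lceil\gamma n\rceil$ and $\mathcal J=\mathbb Z\cap[\gamma n,(N-1-\gamma)n]$. As in Theorem 4, alternative (b) holds for large $n$. Hence
$$2N\varepsilon n\ge(N-1-4\gamma)n-O(1).$$
Let $n\to\infty$ and then $\gamma\to0$. The estimate $z_i=(x_i+(N-1)/2)/N$ attains the resulting bound.

iii) Given the masks held by $\mathcal H$, the remaining coordinates of $\mathbf R_{\mathcal T}\boldsymbol\xi$ are uniform subject to their sum. So, given also $\mathbf f$, the vector $(v_i)_{i\notin\mathcal H}$ is uniform subject to its sum. Apply Lemma 1 with $\mathcal C=\mathcal V\setminus\mathcal H$, and use the independence of the probes. ∎

## 7. Conclusion

For bounded inputs and an eavesdropper who hears every link, we determined the optimal trade-off between the supply of secret bits and the speed of average consensus. Each bit of accuracy costs $N$ key bits when privacy is perfect and the error is bounded in the worst case. Relaxing either requirement lowers the asymptotic cost to $N-1$ bits, and any smaller supply makes almost all pairs of inputs with equal average perfectly distinguishable. We leave open the sharp key length for a prescribed positive leakage or failure probability, and the worst-case rate for pairwise keys on graphs with cycles.

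## Appendix A. Proof of Theorem 1

Implied constants may depend on $N$, $r$ and $\kappa$, but not on $\mathbf x$.

**Algorithm 1.** We have $\sum_i\psi_i=\theta$ in $\mathbb T$. By iteration $k$, every agent knows $a=rk/N-O(1)$ digits of every $\psi_i$. By (1), $e(k)\le4N2^{-a}$. This proves i).

**Key consumption of Algorithm 2.** The moduli $M_j$ and $M_j'$ of the two probes in stage $j$ satisfy
$$\log M_j=3j^2+4j+4+\kappa+\nu,\qquad\log M_j'=2j+3+\kappa+\nu.$$
The first $J$ stages use $(N-1)(J^3+O(J^2))$ key bits. Stages may overlap, and each ends $O(1)$ iterations after its key is available. The last stage $J$ completed by iteration $k$ therefore satisfies
$$J^3=\frac{rk}{N-1}+O(k^{2/3}).\tag{5}$$

**Far draws.** By Lemma 1, stage $j$ contains a far draw with probability at most
$$2NM_j\,4^{-2^{j+\kappa}}\le\beta_j:=2N\cdot2^{\nu+\kappa-2^\kappa}\cdot2^{3j^2+4j+4-2^j}.$$
Thus $\eta_\kappa=\sum_j\beta_j$ is finite and tends to $0$ as $\kappa\to\infty$. This proves iii).

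Put $j_0=\lfloor J^{1/3}\rfloor$. Since $J^3<(j_0+1)^9$ and $\beta_j$ decays doubly exponentially, for every fixed $m$ we have
$$\sum_{j\ge j_0}\beta_j=o\big(2^{-mJ^3}\big).\tag{6}$$

**Decoding.** Suppose that no draw in stages $j_0,\dots,J$ is far. We claim that, in stage $J$, just before the replacement with index $j$,
$$\|\vartheta-\theta\|\le2^{-j^3-2}.\tag{7}$$
For $j=j_0$, this follows from (2) and $j_0^3\le J$.

Assume (7) for some $j$. The solutions of $2^{j^3}\vartheta'=\alpha_j$ are spaced $2^{-j^3}$ apart. By (2), one of them lies within
$$2^{-j^3}\,2^{-(3j^2+3j+3)}=2^{-(j+1)^3-2}$$
of $\theta$. Its distance from $\vartheta$ is less than half the spacing, so it is the solution selected. This proves (7) for $j+1$. After the last replacement, (1) gives $e(k)\le2^{-(J+1)^3}$.

**Rates.** Fix $\rho\in(2^{-r/(N-1)},1)$. In the clipped version no draw is far, so the last bound and (5) give worst-case convergence at rate $\rho$.

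In the unclipped version, $e(k)\le1$ always. By (6), $\mathbb E\,e(k)^m=O(2^{-mJ^3})$ for each fixed $m$, uniformly in $\mathbf x$. Together with (5), this yields
$$\sup_{\mathbf x}\mathbb E\,c_\rho^m\le\sum_k\rho^{-mk}\sup_{\mathbf x}\mathbb E\,e(k)^m<\infty.$$
This proves ii). ∎
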